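# Optimal Learning of Threshold Functions from Noisy Membership Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

An $r$-of-$k$ threshold function labels a subset of $n$ items as positive when it contains at least $r$ of $k$ hidden relevant items. We determine how many adaptive membership queries are needed to learn such a function exactly when the answers are noisy, a task also known as noisy threshold group testing. For $k\le n/2$ and, without loss of generality, $r\le(k+1)/2$, the answer is
$$(1+o(1))\min_{0<q<1}\max\left\{\frac{\log\binom nk}{I(q)},\ \frac{k\log n}{qrD}\right\}.$$
Here $I(q)$ is the information carried by a query that is positive with probability $q$, and $D$ is the divergence between the answers to positive and negative queries. The formula holds for every threshold up to majority and at every sparsity, unless both $k=\Theta(n)$ and $r=\Theta(\log n)$. In that case we prove it up to a constant factor. Below this budget, every algorithm fails with probability tending to one. Above it, polynomial-time algorithms succeed. Our main algorithm uses unverified items to bring its queries up to the threshold, so that each query searches for one item while verifying $r-1$ others. As a consequence, we find the critical threshold above which learning proceeds at the Shannon capacity of the noise.

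## 1 Introduction

Many experiments switch on a subset of items and return a single bit. A model is retrained on part of a dataset, and some behavior either appears or does not. A pool of samples is assayed, and the assay either reacts or does not. Often one relevant item is not enough to trigger the effect: several training examples, or several infected samples, have to be present together. The basic model for this situation is the $r$-of-$k$ threshold function, studied in attribute-efficient learning [14, 20] and in threshold group testing [8]. The experiments are expensive and their outcomes unreliable, so one would like to know how many are needed.

Noise gives the learner two tasks. It must *search* for the relevant items. It must also *verify* them, with enough confidence that none of its $k$ discoveries is false. This paper finds the exact price of doing both, and shows how it depends on the threshold. We first describe the model and then state the results.

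### 1.1 Problem setting and feedback model

An unknown set $S\subset[n]=\{1,\dots,n\}$ contains $k$ *relevant* items. A query is a set $A\subset[n]$. It is *positive* if $|A\cap S|\ge r$ and *negative* otherwise. The answer $Y\in\{0,1\}$ equals $1$ with probability $p_1$ for a positive query and $p_0$ for a negative one. The noise is independent across queries, including repeated ones. The learner knows $n,k,r,p_0,p_1$, chooses its queries adaptively, and outputs a set $\hat S$.

For $\delta\in(0,1)$, let $T_\delta$ be the smallest $T$ for which some randomized algorithm makes at most $T$ queries and has $\mathbb P(\hat S\ne S)\le\delta$ for every $S$. The distinct numbers $p_0,p_1\in(0,1)$ are fixed, while $k$ and $r$ may depend on $n\to\infty$. Logarithms are natural, and running times count arithmetic operations.

**Information measures.** For $q\in[0,1]$, put $p_q=qp_1+(1-q)p_0$, and let $P_q$ be the Bernoulli law with mean $p_q$. Write $\mathrm{KL}(x,y)$ for the Kullback–Leibler divergence between Bernoulli laws. Define
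$$I(q)=q\,\mathrm{KL}(p_1,p_q)+(1-q)\,\mathrm{KL}(p_0,p_q),\qquad D=\mathrm{KL}(p_1,p_0),\qquad H=\log\binom nk .$$
The function $I$ is strictly concave and vanishes at $0$ and $1$. Its maximum $C=I(q^*)$ is the capacity of the noise channel. We also write $\lambda(y)=\log(P_1(y)/P_0(y))$.

**Assumptions.** We assume (A1) throughout, and (A2) only where stated.

- (A1) $\ 1\le k\le n/2$, $\ 1\le r\le(k+1)/2$, and $p_0<p_1$.
- (A2) $\ \max\{n/k,\ r/\log n,\ (\log n)/r\}\to\infty$.

The last two conditions in (A1) lose no generality. Complementing all queries turns $(r,p_0,p_1)$ into $(k-r+1,p_1,p_0)$, and flipping all answers reverses the order of $p_0$ and $p_1$. Assumption (A2) excludes only the case where $k=\Theta(n)$ and $r=\Theta(\log n)$ hold together along a subsequence.

### 1.2 Main contributions

Define
$$T^*=\min_{0<q<1}\max\left\{\frac{H}{I(q)},\ \frac{k\log n}{qrD}\right\}.\tag{1}$$

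**Theorem 1.** *For every fixed $\delta\in(0,1)$, we have $T_\delta=\Theta(T^*)$. Under (A2), $T_\delta=(1+o(1))T^*$.*

**Fundamental limits.** With $(1-\varepsilon)T^*$ queries, the success probability tends to zero (Theorem 2). In (1), $q$ is the fraction of queries that are positive. The first term is the cost of search and the second is the cost of verification. The bound holds even if the learner may choose a threshold in $[r]$ for each query, so this freedom does not change Theorem 1.

**Algorithms.** The two costs in (1) combine through a maximum. To attain it, the same queries must serve both tasks.

*(Growing budget per relevant item)* Theorem 3 treats the case $T^*/k\to\infty$, which includes every $k=o(n)$. The usual way to handle a threshold is to add $r-1$ known relevant items to every query. This is wasteful, since those items need no further verification. We instead add items that have just been found and may still be false. Their status is settled in a backward pass, once the items they helped to find are known.

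*(Dense targets)* Theorem 4 treats $k=\Theta(n)$ and $r=\omega(\log n)$, which includes the majority of $n/2$ unknown items. Only a constant number of queries per item is available here, and a different search method reaches capacity.

**Illustrative example.** Let answers be flipped with probability $0.11$, and let $k=n^{0.9+o(1)}$. In units of $k\log n$, the capacity bound $H/C$ is $0.288$. For fixed $r$, the usual reduction followed by the group testing algorithms of [17, 18] costs $0.840$. Theorem 1 shows that the optimum is $0.396$ for $r=2$, and $0.288$ for every $5\le r\le(k+1)/2$.

## 2 Related work

Littlestone [14] studied $r$-of-$k$ functions in the mistake-bound model, and Uehara, Tsuchida and Wegener [20] studied them with noiseless queries. Threshold group testing is due to Damaschke [8]. Bounds on the order of the number of tests, with adversarial errors or random outcomes, appear in [5, 6]. Recent work obtains leading constants for non-adaptive designs, with a fixed threshold [7, 11] or selectable thresholds [19]. We know of no earlier determination of the constant for noisy adaptive queries when $r\ge2$ and $k$ is polynomial in $n$.

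The closest results concern ordinary group testing [1], the case $r=1$. The capacity bound $H/C$ is from [3]. For symmetric noise of level $\rho$, Scarlett [16] proved the lower bound $k\log k/\log\frac{1-\rho}{\rho}$ for algorithms that must handle both $k$ and $k-1$ relevant items. The efficient algorithms of [17, 18] use $(1+o(1))(H/C+k\log k/D)$ queries, and [16] gives a slight refinement by exhaustive search. Hintze, Krieg, Scheftelowitsch and Zhu [10] found the exact constant when $k=\Theta(n)$, where search has negligible cost. Formula (1) agrees with their result.

Several of our tools are standard. The change of measure follows [13]. Applying it item by item under a shared adaptive budget appears in [2] for clustering and in [16] for group testing. Isolating items in bins and locating them with a channel code is the method of [4, 17]. Testing a decoded codeword against pure noise is familiar from asynchronous communication [15]. Lemma 2 uses growing repetition counts, as in the tournaments of [9]. Lemma 4 combines posterior splitting [12] with a confirmation phase [21]. The main new ingredient is the reuse of unverified items, together with their backward validation.

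## 3 Information-theoretical limits

**Theorem 2.** *Fix $\varepsilon\in(0,1)$, and let $S$ be uniform among the sets of size $k$. Any algorithm that makes at most $(1-\varepsilon)T^*$ queries has $\mathbb P(\hat S=S)\to0$. This remains true if it may select a threshold $r_t\in[r]$ for its $t$-th query.*

Before proving the theorem, we describe how $T^*$ depends on $r$.

**The critical threshold.** Put $r_c=Ck\log n/(q^*DH)$. If $k=n^{\theta+o(1)}$ with $\theta<1$, then $r_c\to C/((1-\theta)q^*D)$.

**Corollary 1.** *Under (A2), $T_\delta=(1+o(1))H/C$ if and only if $\liminf r/r_c\ge1$. If $r/r_c\to0$, then $T_\delta=(1+o(1))k\log n/(rD)$.*

*Proof.* We apply Theorem 1. If $\liminf r/r_c\ge1$, take $q=q^*$ in (1). Conversely, if $T^*=(1+o(1))H/C$, strict concavity forces the minimizer in (1) to tend to $q^*$. The second term then gives $r\ge(1-o(1))r_c$. For the last claim, let $q\to1$ slowly. ∎

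**Proof of Theorem 2.** We may assume that the algorithm is deterministic and makes exactly $T=\lfloor(1-\varepsilon)T^*\rfloor$ queries $A_1,\dots,A_T$. Note that $T\to\infty$. Let $\hat q$ be the fraction of these queries that are positive. Fix $\zeta>0$ with
$$\zeta<\varepsilon^2,\qquad 2\zeta\le\varepsilon\min\{D,I(1/2)\}.$$
For a set $B$ of any size, let $\mathbb P_B$ be the law of the answers $\mathbf Y=(Y_1,\dots,Y_T)$ when the relevant set is $B$.

*Step 1. Verification.* For $i\in S$, let $\mathcal L_i=\log(\mathbb P_S(\mathbf Y)/\mathbb P_{S\setminus\{i\}}(\mathbf Y))$. Deleting $i$ changes the status of query $t$ exactly when $i\in A_t$ and $|A_t\cap S|=r_t$. Hence
$$\sum_{i\in S}\mathcal L_i=rW,\qquad W:=\sum_{t=1}^T\frac{r_t}{r}\,\mathbf 1\{|A_t\cap S|=r_t\}\,\lambda(Y_t).$$
A change of measure gives
$$\mathbb E\Big[\mathbf 1\{\hat S=S\}\,\frac1k\sum_{i\in S}e^{-\mathcal L_i}\Big]
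=\frac1{k\binom nk}\sum_{|B|=k-1}\ \sum_{i\notin B}\mathbb P_B(\hat S=B\cup\{i\})
\le\frac{\binom n{k-1}}{k\binom nk}\le\frac2n ,$$
because the events in the inner sum are disjoint. By convexity, $e^{-rW/k}\le\frac1k\sum_ie^{-\mathcal L_i}$. Markov's inequality then yields
$$\mathbb P\big(\hat S=S,\ W<(1-\zeta)k\log n/r\big)\le2n^{-\zeta}.$$

Given $S$ and the past, the $t$-th term of $W$ is bounded. Its mean is at most $D$ if the query is positive, and zero otherwise. By Chebyshev's inequality for martingales, $W\le T(\hat qD+\zeta)$ with probability $1-o(1)$. So, outside an event of probability $o(1)$, success implies
$$T(\hat qD+\zeta)\ge(1-\zeta)\,k\log n/r.\tag{2}$$

*Step 2. Search.* Choose a finite grid in $[0,1]$ such that every $x\in[0,1]$ has a grid point $q$ with $\mathrm{KL}(p_x,p_q)\le\zeta$. For each grid point, let $W_q=\log(\mathbb P_S(\mathbf Y)/P_q^{\otimes T}(\mathbf Y))$. Then
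$$\mathbb E\big[\mathbf 1\{\hat S=S\}e^{-W_q}\big]=e^{-H}\sum_{|B|=k}P_q^{\otimes T}(\hat S=B)\le e^{-H},$$
so $\mathbb P(\hat S=S,\ W_q<(1-\zeta)H)\le e^{-\zeta H}$. The increments of $W_q$ are bounded, and their conditional means add up to
$$T\big(\hat q\,\mathrm{KL}(p_1,p_q)+(1-\hat q)\,\mathrm{KL}(p_0,p_q)\big)=T\big(I(\hat q)+\mathrm{KL}(p_{\hat q},p_q)\big).$$
Apply Chebyshev's inequality and a union bound over the grid. Outside an event of probability $o(1)$, success implies
$$T(I(\hat q)+2\zeta)\ge(1-\zeta)H.\tag{3}$$

*Step 3. Combining the constraints.* Let $q'=(\hat q+\varepsilon/2)/(1+\varepsilon)\in(0,1)$. By concavity of $I$ and the choice of $\zeta$,
$$(1+\varepsilon)q'D\ge\hat qD+\zeta,\qquad(1+\varepsilon)I(q')\ge I(\hat q)+2\zeta.$$
Thus (2) and (3) together imply $(1+\varepsilon)T\ge(1-\zeta)T^*$. This is impossible, since $(1+\varepsilon)T\le(1-\varepsilon^2)T^*$. ∎

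## 4 Algorithms

We first give three subroutines, and then one algorithm for each regime. An algorithm that reaches its stated budget stops and fails.

### 4.1 Subroutines

We write $(A,j)$ for the query $A$ with threshold $j$, under the same noise. To *evaluate a query at precision $b$* is to repeat it $\lceil2b/(p_1-p_0)^2\rceil$ times and compare the mean answer with $(p_0+p_1)/2$. By Hoeffding's inequality, the result is wrong with probability at most $e^{-b}$.

A *safe* query is one evaluated at precision $3\log n$. All our budgets are $O(n\log n)$. We may therefore analyze the algorithms as if safe queries never erred, at a cost of $o(1)$ in the error probability. The lemmas below use this convention, and their implicit constants depend only on $p_0,p_1$. They are proved in Appendix B. Put
$$s=\min\{r,\lceil\log^2n\rceil\}.$$

**Lemma 1.** *Let $U\subset[n]$ satisfy $|S\setminus U|\ge r$. After $O(s\log^2n)$ preliminary queries, any query $(A,j)$ with $A\subset U$ and $j\in[s]$ can be simulated by one ordinary query.*

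The next two lemmas assume access to thresholds in $[s]$. A set is *pure* if all its items are relevant.

**Lemma 2.** *Let $X\subset[n]$, let $1\le g\le\sigma\le s$ be integers, and let $b\ge1$. There is a procedure $\mathrm{Filter}(X;g,\sigma,b)$ that makes $O(b|X|/g)$ queries and returns disjoint subsets of $X$ of size $\sigma$, called batches. The expected number of items of $X\cap S$ that do not end up in a pure batch is at most*
$$(g-1)|X\setminus S|+10e^{-b}|X|+2\sigma.$$

**Lemma 3.** *Let $U\subset[n]$, and let $u\in[n]$ and $a\ge1$ be integers. There is a procedure $\mathrm{Clean}(U;u,a)$ that makes*
$$O\Big(au\Big(\log\frac{en}u+\frac{\log n}s\Big)+s\log^2n\Big)$$
*queries. If $|U\cap S|\le u$, it returns $U\cap S$ with probability at least $1-2^{1-a}$.*

Clean has the right order of cost but a poor constant. We will use it on only a small fraction of the relevant items.

### 4.2 Growing budget per relevant item

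Algorithm 1 splits the items into $M$ regions, and each region into bins that rarely hold two relevant items. It searches each promising bin with a random code, adding to the queries a batch of $s-1$ items found in the previous region.

If that batch contains a false item and the bin holds one relevant item, all these queries are negative. Answers that agree with the codeword of the bin's relevant item are therefore evidence for the whole batch. This evidence can be evaluated once that item is known, which is why validation runs backward.

> **Algorithm 1.** Parameters: integers $M,b,a,\ell$ and reals $q,\Lambda$.
>
> **Binning.** Create $M$ regions of $bk$ bins each. Send every item to an independent uniform bin. Let $U_m$ be the set of items in region $m$, with $U_0=\emptyset$. Apply Lemma 1 to each $U_{m-1}\cup U_m$. *Flag* a bin $B$ if $(B,1)$, evaluated at precision $b$, is positive.
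>
> **Forward pass.** For $m=1,\dots,M$:
>
> 1. Give each batch of region $m-1$ exactly $s-1$ *slots*. Place the flagged bins of region $m$ in these slots, one per slot, until bins or slots run out.
> 2. For each flagged bin $B$ of region $m$, draw independent Bernoulli($q$) bits $c_{xt}$ for $x\in B$ and $t\in[\ell]$. Let $A_t=\{x\in B:c_{xt}=1\}$. Ask $(A_t\cup E,s)$ if $B$ is in a slot of batch $E$, and $(A_t,1)$ otherwise. From the answers $Y_t$, compute
> $$J_x=\sum_{t=1}^\ell\log\frac{P_{c_{xt}}(Y_t)}{P_q(Y_t)},\qquad L_x=\sum_{t=1}^\ell c_{xt}\lambda(Y_t).$$
> Item $x$ *passes* if $J_x\ge\log(n/k)$ and $L_x\ge\Lambda$. If exactly one item of $B$ passes, add it to the candidate set $X_m$.
> 3. Obtain the batches of region $m$ from $\mathrm{Filter}(X_m;1,s-1,b)$.
>
> **Backward pass.** Set $\hat S_M=\mathrm{Clean}(U_M;\lceil2k/M\rceil,a)$ and $u=\lceil k/M^2\rceil$. For $m=M-1,\dots,1$:
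>
> 4. The *score* of a batch of region $m$ is the sum of $L_x$ over the bins $B$ in its slots for which $B\cap\hat S_{m+1}$ is a singleton $\{x\}$. Let $V_m$ be the union of the batches with score at least $(s-1)\Lambda$.
> 5. Set $F_m=\mathrm{Clean}(U_m\setminus V_m;u,a)$. Let $R_m$ be the set of items of $V_m$ that share a bin with an item of $F_m$.
> 6. Set $\hat S_m=F_m\cup(V_m\setminus R_m)\cup\mathrm{Clean}(R_m;u,a)$.
>
> **Output:** $\bigcup_m\hat S_m$. (If $s=1$, there are no batches and $V_m=X_m$.)

**Theorem 3.** *Assume $T^*/k\to\infty$ and fix $\varepsilon\in(0,1)$. There is a polynomial-time algorithm that, for large $n$ and every $S$, makes at most $(1+\varepsilon)T^*$ queries and errs with probability at most $\varepsilon$.*

The hypothesis holds if $k=o(n)$ or $r=o(\log n)$, since
$$\frac{T^*}k\ge\max\Big\{\frac{\log(n/k)}C,\ \frac{\log n}{rD}\Big\}.\tag{4}$$

**Proof of Theorem 3.** The simpler case $k<\log^4n$ is treated in Appendix C. Assume $k\ge\log^4n$, so that $s=o(k)$ and $s\log^2n=o(T^*)$. It suffices to obtain $(1+O(\varepsilon))T^*$ queries and error $O(\varepsilon)$. After choosing the parameters, we show that almost all relevant items are found and validated. We then rule out false items and count the queries.

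*Step 1. Parameters.* Let $q_0$ attain the minimum in (1), and put
$$\ell^*=T^*/k,\qquad q=\frac{q_0+\varepsilon/2}{1+\varepsilon},\qquad\ell=\lceil(1+\varepsilon)\ell^*\rceil.$$
Concavity of $I$ and the bound $H\ge k\log(n/k)$ give
$$\ell I(q)\ge\log(n/k)+\varepsilon\ell^*I(1/2),\qquad \ell qD\ge(\log n)/r+\varepsilon\ell^*D/2.$$
Also $(\log n)/s\le(\log n)/r+1$ and $\ell^*\to\infty$. So there is a constant $\gamma>0$, depending on $\varepsilon$, such that for large $n$,
$$\ell I(q)\ge\log(n/k)+\gamma\ell,\qquad\ell qD\ge\Lambda+2\gamma\ell,\qquad\text{where }\ \Lambda:=\frac{\log n}s+\gamma\ell.\tag{5}$$

Take $a=\lceil\log_2(4M/\varepsilon)\rceil$. There are fewer than $2M$ calls to Clean, so their failure probabilities in Lemma 3 add up to at most $\varepsilon$. By (4), $k\log(en/k)+k(\log n)/s=O(T^*)$. The calls therefore cost $O(aM^{-1}\log M)\,T^*+o(T^*)$ in total. Fix a constant $M\ge10$ for which this is at most $\varepsilon T^*$ for large $n$. The constant $b$ is chosen last.

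Let $S_m=S\cap U_m$. With probability $1-o(1)$, $|S_m|\le2k/M$ for every $m$. At least $3k/5\ge r$ relevant items then lie outside each $U_{m-1}\cup U_m$, so Lemma 1 applies. We may thus analyze a run with direct access to the queries $(A,j)$. In this run we also compute the scores with $S_{m+1}$ in place of $\hat S_{m+1}$. Step 6 justifies this replacement.

Call a random variable $Z$ *negligible* if $\limsup_n\mathbb E|Z|/k\to0$ as $b\to\infty$, with $\varepsilon$ and $M$ fixed. Write $Z\approx Z'$ if $Z-Z'$ is negligible.

*Step 2. The bins.* We have $|S_m|\approx k/M$. The expected number of relevant items that share a bin with another relevant item is at most $k/b$. The expected number of wrong flagging decisions is at most $Mbke^{-b}$. Call a flagged bin *good* if it contains exactly one relevant item. In each region,
$$\#\{\text{flagged bins}\}\approx\#\{\text{good bins}\}\approx k/M.\tag{6}$$

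*Step 3. Almost all relevant items reach pure batches.* We prove by induction on $m$ that
$$\#\{\text{items in pure batches of region }m\}\approx k/M.\tag{7}$$
Each flagged bin supplies at most one candidate, and a batch has as many slots as items. So (6) and (7) imply that the batches of region $m$ have $\approx k/M$ slots, of which a negligible number belong to impure batches.

By the induction hypothesis, or trivially if $m=1$, all but a negligible number of the good bins of region $m$ are in a slot of a pure batch or in no slot. Consider such a bin, with relevant item $i$, and condition on the history before its bits are drawn. Query $t$ is positive exactly when $c_{it}=1$. Hence $J_i$ and $L_i$ have means $\ell I(q)$ and $\ell qD$, and each is a sum of $\ell$ independent bounded terms. By (5) and Chebyshev's inequality, $i$ passes with probability $1-O(1/(\gamma^2\ell))=1-o(1)$.

For any other item $x$ of this bin, the bits $c_{xt}$ are independent of the answers. Thus $\mathbb E e^{J_x}=1$, and $x$ passes with probability at most $k/n$. A given relevant item shares its bin with at most $n/(bk)$ other items in expectation. So the expected number of these bins in which a wrong item passes is at most $k/b$.

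It follows that $|S_m\setminus X_m|$ is negligible. By Lemma 2, filtering loses at most $10e^{-b}\mathbb E|X_m|+2s$ further relevant items in expectation. This proves (7).

*Step 4. Almost all of them are validated.* Fix $m<M$. By (6) and Step 3, only a negligible number of the slots of region $m$ fail to hold a good bin. Call a batch *deficient* if more than a fraction $\gamma/D$ of its slots fail to do so. The number of items in deficient batches is at most $D/\gamma$ times the number of such slots, so it is negligible.

Consider a pure batch that is not deficient, and condition on the history before the bits of region $m+1$ are drawn. Its score is a sum of at most $(s-1)\ell$ independent bounded terms. By (5), the mean of the score is at least
$$(s-1)(1-\gamma/D)\,\ell qD\ge(s-1)(\Lambda+\gamma\ell).$$
The batch is therefore included in $V_m$ with probability $1-O(1/(\gamma^2\ell))$. Hence $|S_m\setminus V_m|$ is negligible. If $s=1$, no bin is in a slot, and the same conclusion follows from the bound on $|S_m\setminus X_m|$ in Step 3.

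By Markov's inequality, we can now fix $b$ so that, for large $n$, with probability at least $1-\varepsilon$,
$$|S_m\setminus V_m|\le u\ \text{ for all }m<M,\quad\text{and at most }(1+\varepsilon)k\text{ bins are flagged.}\tag{8}$$

*Step 5. No validated item comes from a bin without relevant items.* Condition on the binning. Let $x$ belong to a bin of region $m<M$ that contains no relevant item. If this bin is searched, all its queries are negative, because a batch has only $s-1$ items. Thus $\mathbb Ee^{L_x}=1$, and $x$ becomes a candidate with probability at most $e^{-\Lambda}$.

Suppose that $x$ then enters a batch, and condition on the history before the bits of region $m+1$ are drawn. This batch has at most $s-2$ relevant items. Only good bins contribute to its score. Every query that contributes thus contains at most $s-1$ relevant items, and is negative. The exponential of the score therefore has conditional mean one, and the batch is validated with probability at most $e^{-(s-1)\Lambda}$.

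So $\mathbb P(x\in V_m)\le e^{-s\Lambda}$. By a union bound, the probability that some such item is validated is at most
$$ne^{-s\Lambda}=e^{-s\gamma\ell}\to0.$$

*Step 6. Correctness and cost.* Assume (8), the conclusion of Step 5, and $|S_m|\le2k/M$ for all $m$. Assume also that every call to Clean whose hypothesis holds is successful. These events hold together with probability at least $1-2\varepsilon-o(1)$.

Then $\hat S_M=S_M$. Suppose that $\hat S_{m+1}=S_{m+1}$. The scores computed by the algorithm in region $m$ are then those analyzed above, and $F_m=S_m\setminus V_m$. Each bin contains at most one item of $V_m$. Hence $|R_m|\le|F_m|\le u$, and the second call to Clean returns $R_m\cap S$.

Now let $x\in V_m\setminus R_m$. By Step 5, its bin contains a relevant item. If that item were not $x$, it would belong to $F_m$, and $x$ would belong to $R_m$. So $x$ is relevant, and $\hat S_m=S_m$. By backward induction, $\hat S=S$.

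Binning and filtering cost $O(Mb^2k+Ms\log^2n)=o(T^*)$ queries. The searches cost at most $(1+\varepsilon)k\ell=((1+\varepsilon)^2+o(1))T^*$, and the calls to Clean at most $\varepsilon T^*$. Every step takes polynomial time. ∎

### 4.3 Dense targets

When $T^*=O(k)$, isolating the relevant items already costs too much. We instead learn blocks of constant size approximately, using the freedom to select thresholds. Let $h$ be the binary entropy function, and put
$$C_\eta=\min\{I(q):|q-q^*|\le\sqrt{2\eta}\}.$$
This tends to $C$ as $\eta\to0$. The following lemma is proved in Appendix D.

**Lemma 4.** *Fix $\alpha\in(0,1)$ and a sufficiently small $\eta>0$. There are an integer $w$ and an adaptive strategy on $w$ items, using thresholds in $[w]$, with the following property. Suppose each item belongs to the relevant set $Z$ independently with probability $\alpha$. Then the expected number of queries is at most $wh(\alpha)/C_\eta+\eta w$, and the output satisfies $\mathbb E|\hat Z\triangle Z|\le3\eta w$.*

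> **Algorithm 2.** Parameters: $\alpha,\eta$. Put $g=\lceil\eta^{-1/2}\rceil$ and $a=b=\lceil\log(1/\eta)\rceil$.
>
> 1. Order the items uniformly at random and cut them into blocks of size $w$. Divide the blocks evenly among three regions, and add any remaining items to the last region. Apply Lemma 1 to each region.
> 2. Run the strategy of Lemma 4 on each block. Let $X$ be the union of the outputs.
> 3. In each region $U$, run $\mathrm{Filter}(X\cap U;g,s,b)$. Let $V$ be the union of the batches $E$ for which the safe query $(E,s)$ is positive. Declare $V\cup\mathrm{Clean}(U\setminus V;\lceil\eta^{1/4}n\rceil,a)$ relevant.

**Theorem 4.** *Assume $k/n\to\alpha\in(0,1/2]$ and $r\to\infty$, and fix $\varepsilon>0$. For a suitable $\eta$, large $n$ and every $S$, Algorithm 2 runs in polynomial time, errs with probability at most $\varepsilon$, and makes at most*
$$(1+\varepsilon)H/C+O(n\log n/r)$$
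*queries.*

**Proof of Theorem 4.** With probability $1-o(1)$, each region has $(2/3+o(1))k\ge r$ relevant items outside it. So Lemma 1 applies, and $w,g\le s$ for large $n$.

The pattern of relevant items in a block converges in law to $\mathrm{Bernoulli}(\alpha)^{\otimes w}$, and the patterns of two blocks are asymptotically independent. By Chebyshev's inequality, the frequency of each pattern converges to its probability under this law. Given the patterns, the runs on different blocks are independent. Each has finite expected cost, because every pattern has positive probability in Lemma 4. Apply the law of large numbers to each pattern. With probability $1-o(1)$, line 2 makes at most $nh(\alpha)/C_\eta+2\eta n$ queries, and $|X\triangle S|\le4\eta n$.

Condition on this event. In each region, $V$ is the union of the pure batches. By Lemma 2, the expected number of relevant items in $U\setminus V$ is at most
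$$4\eta n+4(g-1)\eta n+10\eta n+2s=O(\sqrt\eta\,n).$$
This number exceeds $\eta^{1/4}n$ with probability $O(\eta^{1/4})$. By Lemma 3, the error probability is $O(\eta^{1/4}+2^{-a})+o(1)$.

Filtering costs $O(\sqrt\eta\log(1/\eta)\,n)$ queries. The safe queries and the calls to Clean cost
$$O\big(\eta^{1/4}\log^2(1/\eta)\,n+n\log n/s+s\log^2n\big).$$
Finally, $H=(1+o(1))nh(\alpha)$ and $n\log n/s\le n\log n/r+o(n)$. Taking $\eta$ small completes the proof. ∎

### 4.4 Proof of Theorem 1

Theorem 2 gives $T_\delta\ge(1-o(1))T^*$. For the upper bounds, we may pass to a subsequence along which $T^*/k$ either tends to infinity or is bounded. In the first case, apply Theorem 3 with arbitrarily small $\varepsilon\le\delta$.

In the second case, (4) gives $k=\Omega(n)$ and $r=\Omega(\log n)$. Along a further subsequence $k/n$ converges, and Theorem 4 gives $T_\delta=O(n)=O(T^*)$. If (A2) holds, then $r/\log n\to\infty$, and Theorem 4 gives $T_\delta\le(1+o(1))H/C\le(1+o(1))T^*$. ∎

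## 5 Conclusion

We determined the number of noisy membership queries needed to learn an $r$-of-$k$ threshold function. A positive query can verify at most $r$ items. Reusing unverified items attains this limit while the same queries carry out the search. Raising the threshold towards majority therefore makes learning cheaper, until the cost reaches the capacity bound at $r=r_c$.

The leading constant remains open when $k=\Theta(n)$ and $r=\Theta(\log n)$. We also have not treated noise that depends on the number of relevant items in a query beyond its status as positive or negative.

## A Table of notations

| Symbol | Meaning |
|---|---|
| $n,\ k,\ r$ | Number of items, number of relevant items, threshold |
| $H$ | $\log\binom nk$ |
| $I(q),\ C,\ q^*$ | Information per query, its maximum, its maximizer |
| $\lambda,\ D$ | Log-likelihood ratio of one answer, its mean under $P_1$ |
| $T_\delta,\ T^*$ | Optimal budget at error $\delta$, the quantity in (1) |
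| $(A,j)$ | Query $A$ with threshold $j$ |
| $s$ | Largest simulated threshold, $\min\{r,\lceil\log^2n\rceil\}$ |
| $\ell,\ \Lambda$ | Queries per bin, evidence required per bin |

## B Proofs of Lemmas 1–3

**Proof of Lemma 1.** Order the items outside $U$. A binary search with safe queries finds the shortest positive prefix $G$. It contains exactly $r$ relevant items, and its last item $z_1$ is relevant.

Move $z_1$ to the front and repeat. Suppose $z_1,\dots,z_{j-1}$ are at the front, with $j\le r$. The shortest positive prefix then ends at a new relevant item $z_j\in G$. We perform $s$ searches, each costing $O(\log^2n)$ queries. For $A\subset U$, the ordinary query $A\cup(G\setminus\{z_1,\dots,z_j\})$ is positive exactly when $|A\cap S|\ge j$. ∎

**Proof of Lemma 2.** Let $J$ satisfy $g2^J\le\sigma<g2^{J+1}$. Cut $X$ into groups of size $g$, dropping the remainder. At level $j=0,\dots,J$, evaluate $(G,|G|)$ at precision $(j+1)b$ for each group $G$, and keep the groups found positive. If $j<J$, merge the kept groups in pairs, dropping one if their number is odd. After level $J$, list the kept groups one after another. Cut the list into batches of size $\sigma$, again dropping the remainder.

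Level $j$ has at most $|X|/(g2^j)$ groups. The cost is therefore $\sum_jO\big((j+1)b|X|/(g2^j)\big)=O(b|X|/g)$. The expected number of items in groups that are wrongly evaluated at level $j$ is at most $e_j:=e^{-(j+1)b}|X|$, and $\sum_je_j\le2e^{-b}|X|$.

A relevant item that does not end up in a pure batch falls into one of five cases.

- It is dropped in a remainder or an unpaired group. This affects at most $g+\sum_{j<J}g2^j+\sigma\le2\sigma$ items.
- It is in an impure group at level $0$. This affects at most $(g-1)|X\setminus S|$ relevant items.
- It is in a pure group that is rejected. The expected number of such items is at most $\sum_je_j$.
- It is in an impure group at some level $j+1$. One half of that group was wrongly kept at level $j$, so the expected number is at most $2\sum_je_j$.
- It is in an impure batch. An impure group kept at level $J$ meets at most two batches, whose total size is less than four times its own. The expected number is at most $4e_J$.

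Adding these bounds proves the lemma. ∎

**Proof of Lemma 3.** We first describe a *pass* with parameter $v$, where $32s\le v\le n$, and analyze it when $|U\cap S|\le v$.

Send the items of $U$ independently and uniformly to $16v$ bins. Let $\kappa=\sum_y\sqrt{P_0(y)P_1(y)}<1$, and choose $\ell'=O(\log(en/v))$ with $((1+\kappa)/2)^{\ell'}\le v/n$. In each nonempty bin, query $\ell'$ independent uniform subsets with threshold $1$. Select the item that maximizes the likelihood of the answers, under the hypothesis that it is the only relevant item in its bin. Let $X$ be the set of selected items, and run $\mathrm{Filter}(X;1,s,8)$. Use safe queries to identify the pure batches, declare their items relevant, and remove them from $U$. The pass costs $O(v\log(en/v)+v(\log n)/s)$ queries.

A relevant item $i$ shares its bin with another relevant item with probability at most $1/16$. Otherwise, let $x$ be another item of its bin. The square root of the likelihood ratio of $x$ to $i$ has mean $((1+\kappa)/2)^{\ell'}$, so $x$ ties or beats $i$ with probability at most $v/n$. The bin contains at most $n/(16v)$ other items in expectation. Thus $\mathbb P(i\notin X)\le1/8$. By Lemma 2, the expected number of relevant items left in $U$ is at most
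$$v/8+160e^{-8}v+2s\le v/4.$$
So with probability at least $1/2$, at most $v/2$ relevant items remain.

Put $u_j=\lfloor u/2^j\rfloor$. For $j=0,1,\dots$, as long as $u_j\ge32s$, run $a+j$ passes with parameter $u_j$. Except with probability $\sum_j2^{-a-j}\le2^{1-a}$, fewer than $32s$ relevant items then remain. Find them one at a time: while the safe query $(U,1)$ is positive, locate a relevant item by safe binary search and remove it. Stop after at most $32s$ searches.

These searches cost $O(s\log^2n)$ queries. The passes cost
$$\sum_j(a+j)\,2^{-j}\,O\Big(u\Big(j+\log\frac{en}u+\frac{\log n}s\Big)\Big),$$
which gives the stated bound. ∎

## C Proof of Theorem 3 for $k<\log^4n$

Here $T^*\ge H/C=(1-o(1))k\log n/C$. Send the items independently and uniformly to $k^2\lceil\log n\rceil$ bins. With probability $1-o(1)$, the relevant items occupy distinct bins. A union of bins is then positive exactly when it includes at least $r$ occupied bins.

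Treating bins as items, the searches in the proof of Lemma 1 find $r$ occupied bins. Adding $r-1$ of them to each query, we find the others by binary search. This uses $O(k\log\log n)$ queries, each evaluated at precision $6\log\log n$. The total error probability is $o(1)$, and the cost is $o(k\log n)$.

For each occupied bin, draw Bernoulli($q^*$) bits $c_{xt}$ for $t\le\lceil(1+\varepsilon/2)\log n/C\rceil$. Query each set $A_t$ of Algorithm 1 together with $r-1$ other occupied bins. Compute $J_x$ with $q=q^*$, and declare $x$ relevant if $J_x\ge(1+\varepsilon/4)\log n$.

By Hoeffding's inequality, a relevant item is missed with probability $n^{-\Omega(1)}$. An irrelevant item has $\mathbb Ee^{J_x}=1$, so it is declared relevant with probability at most $n^{-1-\varepsilon/4}$. A union bound gives error $o(1)$, and the total cost is at most $(1+\varepsilon)T^*$ for large $n$. ∎

## D Proof of Lemma 4

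Let $d=\lceil\eta^{-2}\rceil$ and $w>d$. For $z\subset[w]$, put
$$\mathcal B(z)=\{z'\subset[w]:\ |z'\setminus z|\le d,\ |z\setminus z'|\le d\}.$$
The strategy maintains the posterior $\mu$ of $Z$ and repeats one of two moves.

*Check.* Suppose some $z$ has $\mu(\mathcal B(z))\ge\eta$. Whether $Z\in\mathcal B(z)$ is determined by the two queries $([w]\setminus z,\,d+1)$ and $(z,\,|z|-d)$. The second is omitted if $|z|\le d$. Evaluate them at precision $\log(2/\eta^2)$. If the results indicate that $Z\in\mathcal B(z)$, stop and output $z$.

*Split.* Suppose there is no such $z$. Then independent samples $Z,Z'$ from $\mu$ satisfy $\mathbb P(|Z\triangle Z'|\le d)\le\eta$. Let $A$ be a uniform subset of $[w]$. Given $Z$ and $Z'$ with $|Z\triangle Z'|=t>d$, the difference $|A\cap Z|-|A\cap Z'|$ is a shifted Binomial$(t,1/2)$ variable. Its atoms are at most $t^{-1/2}\le\eta$. Hence some fixed $A$ satisfies
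$$\sum_j\mu(|A\cap Z|=j)^2\le2\eta.$$
Every atom of $|A\cap Z|$ is then at most $\sqrt{2\eta}$. So some threshold $j$ has $|\mu(|A\cap Z|\ge j)-q^*|\le\sqrt{2\eta}$, and for small $\eta$ this forces $j\in[w]$. Ask $(A,j)$ once. The answer has conditional mutual information at least $C_\eta$ with $Z$.

The entropy of $\mu$ is a nonnegative supermartingale that starts at $wh(\alpha)$. Each split lowers it by at least $C_\eta$ in conditional expectation. The expected number of splits is therefore at most $wh(\alpha)/C_\eta$.

Each check stops the strategy with conditional probability at least $\eta(1-\eta^2)\ge\eta/2$, so the expected number of checks is at most $2/\eta$. Each check errs with conditional probability at most $\eta^2$. Hence $\mathbb P(Z\notin\mathcal B(\hat Z))\le2\eta$, and $\mathbb E|\hat Z\triangle Z|\le2d+2\eta w$. The checks cost $O(\eta^{-1}\log(1/\eta))$ queries in expectation, whatever the value of $w$. Taking $w$ large proves the lemma. ∎
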